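\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Robust Bayesian Optimization Without a Likelihood:\\
Median-Zero Noise Costs Only Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian optimization (BO) is usually designed and analyzed under a Gaussian likelihood, while real noise can be skewed, heavy-tailed and input-dependent. Conformal calibration addresses this mismatch, but it guarantees coverage rather than small regret. This paper determines, up to logarithmic factors, how much regret an unknown likelihood costs. The noise is assumed to have median zero and a known minimum of mass near zero. It need not be symmetric or have moments, and its law may change with the input and over time. We introduce median-debiased BO (MEDBO) and prove that, for \emph{every} Gaussian process prior on a finite domain and every noise level, its regret is within a polylogarithmic factor of the regret of the \emph{Bayes-optimal} policy under Gaussian noise. Its intervals for the unobserved objective are conditionally calibrated at every input. We also prove a prior-free counterpart: for \emph{every} bounded convex class of objectives, including misspecified kernel classes, the minimax regret under adversarial median-zero noise matches the Gaussian one, up to polylogarithmic factors and an additive $\sqrt T$ term. Both comparisons hold for cumulative regret and, with polylogarithmically more queries, for simple regret.
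\end{abstract}

\section{Introduction}
\subsection{Motivation}
\emph{Bayesian optimization} (BO) searches for the maximizer of an expensive function by fitting a probabilistic model to noisy evaluations. The model consists of a \emph{Gaussian process} (GP) prior and a Gaussian likelihood. The prior expresses domain knowledge. The likelihood is mostly chosen for convenience, and it is often wrong.

Kim \emph{et al.}~\cite{kim} proposed to replace the likelihood assumption by a condition on the \emph{sign} of the noise: at every input, the noise should fall on each side of zero with probability at least $b_\xi>0$. Their method, LOCBO, derives coverage of the objective from this condition. It leaves open the question that motivates calibration: \emph{with information only on the signs of the noise, can one optimize about as well as with a correct Gaussian likelihood?} We show that one can, provided that the signs are balanced and the median is well identified.

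\subsection{State of the Art}
\emph{Conformal prediction} (CP) has been applied to BO offline~\cite{stanton}, online~\cite{deshpande}, and with localization~\cite{kim}. The resulting guarantees concern coverage and the accuracy of the acquisition function. They do not bound the suboptimality of the iterates.

Regret bounds for \emph{heavy-tailed} noise require zero mean and a bounded moment \cite{bubeck,chowdhury,camilleri,tajdini}. Zhong \emph{et al.}~\cite{zhong} dispense with moments by averaging sample medians, and rely on symmetry of the noise to make these unbiased.

A third approach is to \emph{model the noise}. Quantile surrogates are studied empirically in~\cite{picheny}. The nonparametric surrogate of~\cite{zhang} has sublinear regret under tail and smoothness conditions. In~\cite{dey} the noise density is learned within a known class, and the bound pays for the complexity of that class.

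These works bound regret through a complexity measure, such as the maximum information gain $\gamma_T$. To our knowledge, none gives the Gaussian rate $\tilde O(\sqrt{T\gamma_T})$ for general kernels under asymmetric median-zero noise. Nor do they compare with the best Gaussian-noise policy for an arbitrary prior or class, whose regret can be far smaller than this rate~\cite{wang}.

\subsection{Main Contributions}
Let $K$ be the number of candidate inputs and $T$ the horizon. Table~\ref{tab} places the following results in context.

\noindent$\bullet$ We introduce \emph{median-debiased BO} (MEDBO), which tracks the exact posterior of a virtual experiment with Gaussian noise. Its intervals for the objective have essentially the Gaussian posterior width and conditional coverage $1-\alpha+o(1)$ at every input (Theorem~\ref{th:cal}).

\noindent$\bullet$ For every GP prior and every noise level, the regret of MEDBO under unknown median-zero noise is at most $\mathrm{polylog}(KT)$ times the Bayes-optimal regret under Gaussian noise, plus a negligible term (Theorem~\ref{th:bayes}).

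\noindent$\bullet$ For every bounded convex class of objectives, an analogous comparison holds for minimax regret, even when an adversary who knows the objective chooses the noise laws adaptively (Theorem~\ref{th:convex}). This covers simultaneous misspecification of the kernel and of the likelihood.

Several tools are borrowed. Randomized multilevel debiasing is due to \cite{mcleish,rhee}, and was applied to quantiles in~\cite{blanchet}. Reconciling robust estimates of many linear functionals follows~\cite{camilleri}. Lemma~\ref{lem:dil} adapts the anti-concentration arguments of \cite{nazarov,cck}, and the independent copy in Lemma~\ref{lem:batch} is in the spirit of adaptivity-gap proofs~\cite{gupta}. The proof of Theorem~\ref{th:convex} uses information ratios and minimax duality \cite{russo16,lattimore}. It is closest to the theory of the decision-estimation coefficient \cite{foster,chen}, where convexity yields characterizations up to a factor $\log K$.

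\begin{table}[t]
\centering
\caption{Guarantees for optimization with an unknown likelihood.}
\label{tab}
\begin{tabular}{l|l|l}
Method & Noise & Guarantee\\\hline
LOCBO \cite{kim} & $b_\xi>0$ & time-averaged coverage, no regret bound\\
Robust means \cite{camilleri} & zero mean, finite variance & regret through effective dimension\\
Mean of medians \cite{zhong} & symmetric & regret for linear objectives\\
This paper & zero median, mass near zero & near-optimal regret for every GP prior and convex class
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:problem} defines the problem, and Section~\ref{sec:prior} explains the limits of existing remedies. Section~\ref{sec:method} presents MEDBO and the guarantees. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Problem Definition}\label{sec:problem}
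We maximize an unknown function $f$ over a set $\X$ of $K\ge2$ inputs, and identify functions with vectors in $\mathbb R^K$. The $t$th query $x_t$ returns
\begin{equation}
y_t=f(x_t)+\xi_t .
\end{equation}
The gap of an input is $\Delta(x)=\max f-f(x)$. The \emph{cumulative regret} is $R_T=\sum_{t\le T}\Delta(x_t)$, and the \emph{simple regret} of a recommendation $\hat x$ is $\Delta(\hat x)$.

The noise $\xi_t$ is drawn from an unknown law that may depend on $f$, on $x_1,\dots,x_t$ and on $\xi_1,\dots,\xi_{t-1}$.

\begin{assumption}[Median-zero noise]\label{as:noise}
For a known $\sigma>0$, each of these conditional laws satisfies
\begin{equation}\label{eq:noise}
\max\{\Pr[\xi_t>u],\ \Pr[\xi_t<-u]\}\le\frac12-\frac{u}{4\sigma},\qquad 0\le u\le\sigma .
\end{equation}
\end{assumption}

The law $\N(0,\sigma^2)$ and the Cauchy law with scale $\sigma$ satisfy~\eqref{eq:noise}. So does any law with median zero and density at least $1/(4\sigma)$ on $[-\sigma,\sigma]$, whatever its tails.

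At $u=0$, condition~\eqref{eq:noise} reads $b_\xi\ge1/2$. This cannot be relaxed to a smaller constant. If two inputs both return $\N(0,1)$ samples, the data are consistent with $f=(\beta,-\beta)$ and with $f=(-\beta,\beta)$, and $b_\xi\to1/2$ as $\beta\to0$. Any policy has regret at least $\beta T$ in one of the two cases. Some mass near zero is needed for the same reason: without it the median is not unique.

\subsection{Gaussian Process}
A GP prior is a law $f\sim\N(\mu_0,\Sigma_0)$. After rescaling $f$ and $\sigma$, we may assume $|\mu_0(x)|\le1$ and $\Sigma_0(x,x)\le1$. A \emph{design} is a list $X=(x_1,\dots,x_n)$ of inputs, with repetitions allowed. Given $z_i=f(x_i)+\omega_i$ with independent $\omega_i\sim\N(0,\sigma^2)$, the posterior is $\N(\mu,\Sigma)$, where
\begin{equation}\label{eq:gp}
\mu=\mu_0+\Psi(z-\mu_0(X)),\quad \Sigma=\Sigma_0-\Psi\Sigma_0(X,\cdot),\quad
\Psi=\Sigma_0(\cdot,X)(\Sigma_0(X,X)+\sigma^2I)^{-1}.
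\end{equation}
We write $\|v\|_\Sigma^2=v^\top\Sigma v$, $e_x$ for the coordinate vectors, and $Q$ for the standard normal upper tail.

\subsection{Bayesian Optimization with a Correct Likelihood}
Our benchmarks are the best results attainable with $T$ queries when the noise is known to be i.i.d.\ $\N(0,\sigma^2)$. For a GP prior, they are
\begin{equation}
R_T^{\rm G}=\inf_\pi\E[R_T],\qquad r_T^{\rm G}=\inf_\pi\E[\Delta(\hat x)],
\end{equation}
where $\pi$ ranges over all adaptive randomized policies and the expectation includes $f$. For a class $\F$, we define $R_T^{\rm G}(\F)$ and $r_T^{\rm G}(\F)$ in the same way, with a supremum over $f\in\F$ in place of the prior average. Gaussian noise satisfies Assumption~\ref{as:noise}, so these benchmarks are lower bounds for $T$-query policies in our problem.

Throughout, $c$ is an absolute constant that may change between occurrences. For a tolerance $\delta\in(0,1]$ and a sufficiently large absolute constant $c_0$, we set
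\begin{equation}
L=\lceil c_0\log(2KT/\delta)\rceil,\qquad \epsilon=L^{-3},\qquad J=50L^2 .
\end{equation}

\section{Prior Art: Repairing a Misspecified Likelihood}\label{sec:prior}
\subsection{Conformal Calibration}
LOCBO tunes intervals so that they miss about a fraction $\alpha$ of the observations. It then bounds the time-averaged probability of missing $f(x_t)$ by $\alpha/b_\xi$, plus localization and transient terms \cite[Lemma~2]{kim}. This requires no assumption on $f$. However, intervals that must cover $y_t$ cannot shrink below the spread of the noise, whereas small regret requires resolving much smaller gaps.

\subsection{Replication}
One can instead query an input $m$ times and give the sample median to the GP. Under asymmetric noise the median can have bias of order $\sigma/\sqrt m$, as large as its standard deviation. The GP then averages away the fluctuations across inputs, but keeps the bias. No other way of processing the $m$ values produces an accurate Gaussian observation cheaply.

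\begin{lemma}[Limits of replication]\label{lem:no}
Let $\sigma=1$, and let $Z$ be any randomized function of $m$ observations at one input $x$. There are a value $f(x)$ and an i.i.d.\ noise law satisfying Assumption~\ref{as:noise} for which the law of $Z$ is at total variation distance at least $1/(4320\,m)$ from $\N(f(x),1)$.
\end{lemma}

Thus emulating each observation to inverse-polynomial accuracy takes polynomially many replicates. MEDBO avoids emulating individual observations.

\section{Median-Debiased Bayesian Optimization}\label{sec:method}
\subsection{Overview}
MEDBO maintains a design $X$ and draws an artificial noise value $\omega_i\sim\N(0,\sigma^2)$ for each entry. The \emph{virtual observations} $z_i=f(x_i)+\omega_i$ have an exactly Gaussian likelihood. They are never seen, but the posterior mean~\eqref{eq:gp} is affine in them. Nearly unbiased estimates of the $f(x_i)$ therefore locate this mean to a small fraction of the posterior standard deviation.

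This approximation is much weaker than closeness in total variation, so an arbitrary policy cannot safely be run on it. We use an acquisition rule that is stable under such errors and needs only $J$ rounds. The entire design can then be measured afresh in each round, which prevents earlier estimation errors from biasing later estimates.

\subsection{Debiased Medians}
A \emph{call} at $x$ proceeds as follows, with $n_0=208L$. Let $\tilde y_0$ be the lower sample median of $n_0$ queries at $x$. For $l=1,\dots,3L$, toss a fair coin. On tails, stop. On heads, let $\tilde y_l$ be the lower sample median of $2^ln_0$ new queries at $x$. If $\ell$ is the last level computed, return
\begin{equation}\label{eq:call}
Y=\tilde y_0+\sum_{l=1}^{\ell}2^l(\tilde y_l-\tilde y_{l-1}).
\end{equation}
The number of queries depends only on the coins, and has mean $n_0(3L+1)\le cL^2$. Medians commute with translations, so $Y-f(x)$ depends only on the coins and the noise values.

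\subsection{Calibrated Posterior via Virtual Observations}\label{sec:post}
At each entry $x_i$ of the design, average $256L^6$ new calls and add $\omega_i$. Substitute the results for $z$ in~\eqref{eq:gp} to obtain a vector $\tilde\mu$. Repeat this $6L+1$ times with the same $\omega_i$. For each $v$ in
\[
\mathcal V=\{e_a:a\in\X\}\cup\{e_a-e_b:a,b\in\X\},
\]
let $m_v$ be the median of the $6L+1$ values of $v^\top\tilde\mu$. Choose, by a fixed rule, a solution $\hat\mu$ of the linear inequalities
\begin{equation}\label{eq:lp}
|v^\top\hat\mu-m_v|\le\tfrac\epsilon2\|v\|_\Sigma,\qquad v\in\mathcal V,
\end{equation}
and set $\hat\mu=\mu_0$ if there is none.

\subsection{Selection of the Queries}
Given $(\mu,\Sigma)$, draw $\gamma\sim\N(0,I_K)$ and let $A$ be the first maximizer of $\mu+\Sigma^{1/2}\gamma$ in a fixed ordering of $\X$. Define
\begin{equation}\label{eq:M}
M=\tfrac12\E\big[\gamma e_A^\top\Sigma^{1/2}+\Sigma^{1/2}e_A\gamma^\top\big],\qquad
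\Lambda=\tr M=\E[(\Sigma^{1/2}\gamma)(A)].
\end{equation}
The number $\Lambda$ is the expected gap of an input chosen by Thompson sampling. A \emph{batch} $S$ is a list of at most $T$ inputs. Its \emph{gain} and \emph{price} are
\begin{align}
G(S)&=\tr(MP_S),\qquad P_S=I-\Big(I+\sum_{x\in S}\phi_x\phi_x^\top\Big)^{-1},\qquad \phi_x=\Sigma^{1/2}e_x/\sigma,\\
p(S)&=\sum_{x\in S}p(x),\qquad p(x)=\max\mu-\mu(x)+\Lambda .
\end{align}
The gain is the expected decrease of $\Lambda$ caused by observing $S$, an analogue of the knowledge gradient~\cite{frazier}. Hats indicate quantities computed from $(\hat\mu,\Sigma)$. A batch is \emph{admissible} if $\hat G(S)\ge\hat\Lambda/(16L)$.

\begin{algorithm}[t]
\caption{Median-Debiased Bayesian Optimization (MEDBO)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Prior $(\mu_0,\Sigma_0)$, $\sigma$, $T$, $\delta$, criterion (simple or cumulative regret)
\STATE Start with an empty design and $\hat\mu_0=\mu_0$
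\FOR{$j=0,\dots,J-1$}
\STATE Find an admissible batch $S_j$ of least price for $(\hat\mu_j,\Sigma_j)$
\STATE Leave the loop if there is none, or if the criterion is cumulative regret and $\hat p(S_j)>T\hat\Lambda_j$
\STATE Append $S_j$ to the design and draw $\omega_i$ for its entries
\STATE Compute $\Sigma_{j+1}$ by \eqref{eq:gp}, and $\hat\mu_{j+1}$ by Section~\ref{sec:post} applied to the entire design
\ENDFOR
\ENSURE A maximizer $\hat x$ of the latest estimate $\hat\mu_j$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} summarizes the method. For cumulative regret, the run is cut after $T$ queries, and if it ends earlier the remaining queries are made at $\hat x$.

\subsection{Theoretical Guarantees}
The first result shows that a call behaves like an unbiased observation with finite variance.

\begin{lemma}[Debiasing]\label{lem:call}
Under Assumption~\ref{as:noise}, each call has an associated variable $\bar\xi$, determined by its noise values and coins, with $|\bar\xi|\le2^{3L+2}\sigma$. Conditionally on $f$ and on everything before the call,
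\[
\Pr[Y\ne f(x)+\bar\xi]\le e^{-2L},\qquad |\E\bar\xi|\le\sigma e^{-L},\qquad \E\bar\xi^{\,2}\le\sigma^2 .
\]
\end{lemma}

For the Bayesian results we require that the noise mechanism does not look at the objective.

\begin{assumption}[GP objective]\label{as:gp}
The objective is drawn from $\N(\mu_0,\Sigma_0)$. The law of $\xi_t$ depends only on $x_1,\dots,x_t$ and $\xi_1,\dots,\xi_{t-1}$.
\end{assumption}

The \emph{virtual history} $\Hh_j$ consists of the designs, virtual observations, noise values $\xi_t$ and coins generated up to the computation of $\hat\mu_j$. It does not list the $\omega_i$ or the raw $y_t$, but it determines $\hat\mu_0,\dots,\hat\mu_j$ and every decision based on them. Let $\mu_j$ be the exact mean~\eqref{eq:gp}. All these quantities are frozen once the loop ends.

\begin{theorem}[Conditional calibration for the objective]\label{th:cal}
Under Assumptions~\ref{as:noise} and~\ref{as:gp}, $f$ has law $\N(\mu_j,\Sigma_j)$ given $\Hh_j$. The $\Hh_j$-measurable event
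\begin{equation}\label{eq:track}
E_j=\{|v^\top(\hat\mu_j-\mu_j)|\le\epsilon\|v\|_{\Sigma_j}\text{ for all }v\in\mathcal V\}
\end{equation}
has probability at least $1-e^{-L}$. On $E_j$, for all $\alpha\in(0,1)$ and all $x$ with $\Sigma_j(x,x)>0$,
\begin{equation}\label{eq:cover}
1-\alpha\le\Pr\Big[|f(x)-\hat\mu_j(x)|\le\big(Q^{-1}(\tfrac\alpha2)+\epsilon\big)\sqrt{\Sigma_j(x,x)}\ \Big|\ \Hh_j\Big]\le1-\alpha+2\epsilon .
\end{equation}
\end{theorem}

Unlike the guarantee of~\cite{kim}, this one uses the prior. In return, it holds for each input and round, has no factor $1/b_\xi$, and gives intervals that shrink with the posterior variance. The main result concerns optimization itself.

\begin{theorem}[Every GP prior]\label{th:bayes}
Under Assumptions~\ref{as:noise} and~\ref{as:gp}, for every prior, every $\sigma>0$ and every $T\ge1$, the cumulative-regret version of MEDBO satisfies
\begin{equation}
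\E[R_T]\le cL^{16}R_T^{\rm G}+\delta .
\end{equation}
The simple-regret version makes at most $cL^{13}T$ queries on average and satisfies
\begin{equation}
\E[\Delta(\hat x)]\le cL\,r_T^{\rm G}+\delta .
\end{equation}
\end{theorem}

The factors do not depend on the kernel, the information gain or the signal-to-noise ratio. Hence any bound on expected regret proved for any acquisition function under a Gaussian likelihood also holds for MEDBO, up to logarithmic factors, under all these noise laws at once. Line~3 of Algorithm~\ref{alg} is a combinatorial search. Appendix~\ref{app:greedy} gives a polynomial-time version for cumulative regret, at the cost of a further factor $cL(1+\sigma^{-2})$.

The last result removes Assumption~\ref{as:gp}.

\begin{theorem}[Every convex class]\label{th:convex}
Let $\F\subseteq[-1,1]^K$ be nonempty and convex, and let $\sigma=\delta=1$. There is a policy such that, for every $f\in\F$ and all noise satisfying Assumption~\ref{as:noise},
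\begin{equation}
\E[R_T]\le cL^5\big(R_T^{\rm G}(\F)+\sqrt T\big).
\end{equation}
There is also a policy that makes at most $cL^5T$ queries on average and, for the same $f$ and noise, satisfies
\begin{equation}
\E[\Delta(\hat x)]\le c\big(r_T^{\rm G}(\F)+T^{-1/2}\big).
\end{equation}
\end{theorem}

These policies use the calls~\eqref{eq:call}, but select them by solving a finite game. We make no claim about their running time.

\section{Examples}\label{sec:examples}
Fix $\sigma=1$. H\"older-continuous objectives on $[0,1]^d$ are covered by a grid with $\log K=O(d\log T)$. Rounding queries to such a grid changes the gaps, and the law of a Gaussian-noise run, by inverse-polynomial amounts.

\subsection{GP Sample Paths}
For every kernel, $R_T^{\rm G}=\tilde O(\sqrt{T\gamma_T})$~\cite{russo14}, and Theorem~\ref{th:bayes} transfers this rate to median-zero noise. It also transfers sharper rates. For Brownian motion, $R_T^{\rm G}=\tilde O(\sqrt T)$~\cite{wang}, so MEDBO attains $\tilde O(\sqrt T)$ where the information-gain bound gives only $\tilde O(T^{3/4})$.

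\subsection{Kernel Classes}
The unit ball of a reproducing kernel Hilbert space with kernel bounded by one is convex, and has $R_T^{\rm G}(\F)=\tilde O(\sqrt{T\gamma_T})$~\cite{li}. Theorem~\ref{th:convex} transfers this bound to adversarial median-zero noise. For the Mat\'ern kernel of smoothness $\nu$, the result is $\tilde O(T^{(\nu+d)/(2\nu+d)})$, which matches the Gaussian lower bound~\cite{scarlett}.

\subsection{Misspecified Kernels and Imbalanced Noise}
The misspecification model of~\cite{bogunovic} consists of all functions within uniform distance $\beta$ of such a ball. This class is convex too. Theorem~\ref{th:convex} therefore gives its optimal regret up to the stated factors, whatever that regret is, and inherits the Mat\'ern bounds of~\cite{maran}.

The same device handles noise that satisfies~\eqref{eq:noise} only after subtracting an unknown function of the input bounded by $\beta$. Absorb this function into the objective and enlarge the class. The regret changes by at most $2\beta T$, and Section~\ref{sec:problem} shows that a term of this order is unavoidable in general.

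\section{Conclusion}\label{sec:conclusion}
For GP priors and convex classes, a Gaussian likelihood can be replaced by a condition on the noise near its median at a polylogarithmic cost in regret. The results are theoretical: the exponents and constants are large, and we report no experiments. It remains open to find the best exponents, to allow the noise law to depend on $f$ in Theorem~\ref{th:bayes}, and to decide whether Gaussianity of the prior or convexity of the class can be dropped.

\appendix
Write $\eta=e^{-L/4}$ and $\kappa=1/(2L)$. The constants $c$ do not depend on $c_0$. We take $c_0$ large enough that $L$ exceeds each absolute constant required below, and that
\[
c(KTL)^ce^{-L/2}\le\eta,\qquad c(KTL)^c\eta\le\delta
\]
for the finitely many values of $c$ that occur.

\subsection{Proof of Lemma~\ref{lem:no}}
For $|u|\le1/20$, let the observation law $\mathsf P_u$ have density $1/4$ on $[-1.2,0]$, density $1/3$ on $[0,1.2]$, an atom of mass $0.2-u$ at $-2$, and an atom of mass $0.1+u$ at $2$. Its median is $3u$ for $u\ge0$ and $4u$ for $u\le0$. Assumption~\ref{as:noise} holds when $f(x)$ is this median.

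Let $h=1/(180m)$, and let $D_\pm$ be the density of $\mathsf P_{\pm h}^{m}$ with respect to $\mathsf P_0^{m}$. Then
\[
\E_0(D_++D_--2)^2=2(1+15h^2)^m+2(1-15h^2)^m-4\le4(\cosh(15mh^2)-1)\le(30mh^2)^2 .
\]
Thus $\psi(u)=\Pr_u[Z>0]$ satisfies $|\psi(h)+\psi(-h)-2\psi(0)|\le30mh^2=h/6$. For the three target Gaussian laws, the same second difference has modulus $Q(3h)-Q(4h)\ge h/3$. One of the three probabilities is therefore wrong by at least $h/24$.\qed

\subsection{Proof of Lemma~\ref{lem:call}}
Generate $\tilde y_0,\dots,\tilde y_{3L}$ as if all coins showed heads, and draw $\ell$ independently, with $\Pr[\ell\ge l]=2^{-l}$. This gives the correct law for the call, since the noise before stopping does not depend on later coins.

If the median of $n$ observations deviates from $f(x)$ by more than $u$, then at least half of them deviate by more than $u$ on that side. By~\eqref{eq:noise} and the Azuma--Hoeffding inequality,
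\[
\Pr[|\tilde y_l-f(x)|>u]\le2\exp\big(-2^ln_0u^2/(8\sigma^2)\big),\qquad 0\le u\le\sigma .
\]
Let $u_l$ be $\tilde y_l-f(x)$ clipped to $[-\sigma,\sigma]$. Integration gives $\E u_l^2\le16\sigma^2/(2^ln_0)$. The probability of any clipping is at most $2(3L+1)e^{-26L}\le e^{-2L}$.

Put $U_l=2^l\one\{\ell\ge l\}$. This is a martingale with $U_0=1$ and $\E(U_l-U_{l-1})^2=2^{l-1}$, and it is independent of the $u_l$. Define
\[
\bar\xi=u_0+\sum_{l=1}^{3L}U_l(u_l-u_{l-1})=u_{3L}+\sum_{l=1}^{3L}(U_l-U_{l-1})(u_{3L}-u_{l-1}).
\]
The first expression gives the bound on $|\bar\xi|$, and equals $Y-f(x)$ when nothing is clipped. The second gives $|\E\bar\xi|=|\E u_{3L}|\le\sigma8^{-L/2}\le\sigma e^{-L}$ and
\[
\E\bar\xi^{\,2}=\E u_{3L}^2+\sum_{l=1}^{3L}2^{l-1}\E(u_{3L}-u_{l-1})^2\le(16+192L)\sigma^2/n_0\le\sigma^2 .\qed
\]

\subsection{Proof of Theorem~\ref{th:cal}}
Each value substituted for $z_i$ in Section~\ref{sec:post} equals $z_i$ plus a function of noise values and coins. Hence all decisions are functions of the virtual history. List its variables chronologically. Given $f$ and the earlier variables, $z_i$ has law $\N(f(x_i),\sigma^2)$. By Assumption~\ref{as:gp}, the conditional law of every other variable is free of $f$. Bayes' rule gives $f\mid\Hh_j\sim\N(\mu_j,\Sigma_j)$.

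Now condition on $f$ and on everything preceding the calls used for $\hat\mu_j$. The design, of length $n\le JT$, is then fixed. For $v\in\mathcal V$ put $a=\Psi^\top v$. We have $\sigma\|a\|_2\le\|v\|_{\Sigma_j}$. Indeed, in the fixed-design model~\eqref{eq:gp}, $f-\mu$ has covariance $\Sigma_j$ and is the sum of $-\Psi\omega$ and an independent vector.

Replace each $Y$ by $f(x)+\bar\xi$. By Lemma~\ref{lem:call}, this changes nothing except with probability $cnL^7e^{-2L}$. The error $v^\top(\tilde\mu-\mu_j)$ then splits into two parts. The sum of the conditional means has modulus at most $\sigma e^{-L}\sqrt n\|a\|_2\le\frac\epsilon4\|v\|_{\Sigma_j}$. The remainder is a martingale with variance at most $\sigma^2\|a\|_2^2\epsilon^2/256$.

By Chebyshev's inequality, each repetition errs by more than $\frac\epsilon2\|v\|_{\Sigma_j}$ with conditional probability at most $1/16$. By Azuma--Hoeffding, their median does so with probability at most $e^{-2L}$. A union bound shows that $\mu_j$ solves~\eqref{eq:lp} with probability at least $1-e^{-L}$, and in that case $E_j$ holds.

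On $E_j$, the interval in~\eqref{eq:cover} lies between the intervals centered at $\mu_j(x)$ with half-widths of $Q^{-1}(\alpha/2)$ and $Q^{-1}(\alpha/2)+2\epsilon$ standard deviations. Since the normal density is below $1/2$, this proves~\eqref{eq:cover}.\qed

\subsection{Properties of Gaussian Maxima}
In this subsection $f=\mu+\zeta$ with $\zeta=\Sigma^{1/2}\gamma$, where $\mu$ is arbitrary and $\Sigma(x,x)\le1$. Let $b$ maximize $\mu$, and put
\[
V(\mu,\Sigma)=\E\max f,\qquad W=V-\mu(b),\qquad d(a,a')=\|e_a-e_{a'}\|_\Sigma\le2 .
\]
Thus $W=\min_x\E\Delta(x)$. Since $V=\E\mu(A)+\Lambda$, we have $0\le W\le\Lambda\le\E\max\zeta\le L$. For any centered Gaussian vector $\zeta^\circ$ with covariance at most $\Sigma$, summing Gaussian tails over pairs gives
\begin{equation}\label{eq:tail}
\E\max_{a,a'}\big(\zeta^\circ(a)-\zeta^\circ(a')-2\sqrt L\,d(a,a')\big)_+\le2K^2e^{-2L}\le\eta .
\end{equation}

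\begin{lemma}[Dilation]\label{lem:dil}
We have
\begin{equation}\label{eq:dil}
V(\mu,(1+\kappa)^2\Sigma)\le\mu(b)+c(W+\eta).
\end{equation}
Consequently, for every random input $x$, however it depends on $f$,
\begin{equation}\label{eq:luck}
\mu(b)-\E\mu(x)\le cL\big(\E\Delta(x)+W+\eta\big),\qquad\text{and}\qquad\Lambda\le cL(W+\eta).
\end{equation}
\end{lemma}
\begin{proof}
Let $u=L^{-1/2}$. Using $\E\zeta(b)=0$ and~\eqref{eq:tail},
\[
V(\mu,(1+\kappa)^2\Sigma)-\mu(b)\le\eta+\E\max_a\{f(a)-f(b)+u\,d(a,b)\}.
\]
The maximum is nonnegative, and inputs with $d(a,b)=0$ contribute at most zero. For the other inputs set $Z_a=(\zeta(a)-\zeta(b))/d(a,b)$ and $h_a=(t+\mu(b)-\mu(a))/d(a,b)$, for $t\ge0$. The last expectation equals
\[
\int_0^\infty\Pr[\exists a:Z_a>h_a-u]\,dt,
\]
and the same integral with $u=0$ equals $W$. The pairs $(a,t)$ with $h_a>2\sqrt L$ contribute at most $2K\int_{2\sqrt L}^\infty Q(h-u)\,dh\le\eta$.

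Fix $t$ and keep only the inputs with $h_a\le2\sqrt L$. Let $\chi_a(z)$ be the probability that $a$ is the first maximizer of $Z_{a'}-h_{a'}$ among them, given $Z_a=z$. Each $Z_{a'}-Z_a$ is a nonpositive multiple of $Z_a$ plus a variable independent of $Z_a$, so $\chi_a$ is nondecreasing. With $\varphi$ the normal density, it follows that
\[
\int_{h_a-u}^\infty\chi_a\varphi\le\frac{Q(h_a-u)}{Q(h_a)}\int_{h_a}^\infty\chi_a\varphi\le e^3\int_{h_a}^\infty\chi_a\varphi ,
\]
where we used $\varphi(z)/Q(z)\le1+z_+$. Summing over the retained inputs and integrating over $t$ bounds their contribution by $e^3W$. This proves~\eqref{eq:dil}.

For a random input $x$, \eqref{eq:dil} gives $\E f(x)+\kappa\E\zeta(x)\le V+c(W+\eta)$. Hence $\E\zeta(x)\le cL(\E\Delta(x)+W+\eta)$. The first part of~\eqref{eq:luck} follows from $\mu(b)-\E\mu(x)\le\E\Delta(x)+\E\zeta(x)$, and the second by taking $x=A$.
\end{proof}

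\begin{lemma}[Stability]\label{lem:stab}
Suppose that $|v^\top(\hat\mu-\mu)|\le\epsilon\|v\|_\Sigma$ for all $v\in\mathcal V$, and let $\hat b$ maximize $\hat\mu$. Then for all batches $S$ and inputs $x$,
\begin{gather}
|\hat G(S)-G(S)|,\ |\hat\Lambda-\Lambda|\le\Lambda/(100L)+c\eta,\label{eq:stab1}\\
|\hat p(x)-p(x)|\le p(x)/2+c\eta,\qquad \E\Delta(\hat b)\le2\Lambda.\label{eq:stab2}
\end{gather}
\end{lemma}
\begin{proof}
Let $\hat A$ be the first maximizer of $\hat\mu+\zeta$. Then $0\le f(A)-f(\hat A)\le\epsilon\,d(A,\hat A)$. Let $\zeta'$ be an independent copy of $\zeta$ and $t=2\sqrt{2\pi}\,\epsilon$. Since $\E\max\{\zeta'(a),\zeta'(a')\}=d(a,a')/\sqrt{2\pi}$,
\[
V(\mu,(1+t^2)\Sigma)\ge\E f(\hat A)+t\,\E\max\{\zeta'(A),\zeta'(\hat A)\}\ge V+\epsilon\,\E d(A,\hat A).
\]
The map $s\mapsto V(\mu,s^2\Sigma)$ is convex, and $\sqrt{1+t^2}\le1+t^2/2\le1+\kappa$. By~\eqref{eq:dil}, the left side is at most $V+ct^2L(W+\eta)$. Thus $\E d(A,\hat A)\le c\epsilon L(W+\eta)$.

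For $0\preceq P\preceq I$ we have $\tr(MP)=\E\zeta^\circ(A)$ and $\tr(\hat MP)=\E\zeta^\circ(\hat A)$, where $\zeta^\circ=\Sigma^{1/2}P\gamma$ has covariance at most $\Sigma$. By~\eqref{eq:tail}, the two differ by at most $c\epsilon L^{3/2}(W+\eta)+\eta$. Taking $P=P_S$ and $P=I$ proves~\eqref{eq:stab1}, because $\epsilon=L^{-3}$ and $L$ is large.

If $d(b,x)\ge\mu(b)-\mu(x)$, then $W\ge\E(f(x)-f(b))_+\ge d(b,x)\,\E(Z-1)_+\ge d(b,x)/13$, with $Z$ standard normal. Hence
\[
d(b,x)\le\max\{\mu(b)-\mu(x),13W\}\le13\,p(x)\quad\text{for all }x.
\]
Since $\mu(b)-\mu(\hat b)\le\epsilon\,d(b,\hat b)$, we get $d(b,\hat b)\le13W$ and $\E\Delta(\hat b)\le(1+13\epsilon)W\le2\Lambda$. Finally, $\max\hat\mu-\hat\mu(x)$ and $\max\mu-\mu(x)$ differ by at most $\epsilon(d(b,x)+d(b,\hat b))\le26\epsilon\,p(x)$. Together with~\eqref{eq:stab1}, this gives~\eqref{eq:stab2}.
\end{proof}

\begin{lemma}[Gain of a batch]\label{lem:batch}
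Let $(\mu',\Sigma')$ be the posterior after observing $S$ with $\N(0,\sigma^2)$ noise.

\emph{(a)} If $S$ is fixed, then $0\le G(S)\le\Lambda$ and $\E\Lambda(\mu',\Sigma')=\Lambda-G(S)$.

\emph{(b)} Let $S$ be the list of queries of an adaptive policy whose recommendation has expected gap at most $r$. There is an absolute constant $c_1$ such that $\Lambda\ge c_1L(r+\eta)$ implies $\E G(S)\ge\Lambda/(4L)$.
\end{lemma}
\begin{proof}
For a unit vector $w$, $w^\top Mw=\E[(w^\top\gamma)\,(\Sigma^{1/2}w)(A)]$. Fix the component of $\gamma$ orthogonal to $w$. Then $(\Sigma^{1/2}w)(A)$ is a slope of the convex function $w^\top\gamma\mapsto\max f$, so it is nondecreasing in $w^\top\gamma$. Hence $M\succeq0$, and $0\le G(S)\le\Lambda$.

In both cases $\Sigma'=\Sigma^{1/2}(I-P_S)\Sigma^{1/2}$. For fixed $S$, the posterior mean $\gamma_1$ of $\gamma$ has law $\N(0,P_S)$ and is independent of $\gamma-\gamma_1$, so $\E[\gamma_1\mid\gamma]=P_S\gamma$. Therefore
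\[
\E\Lambda(\mu',\Sigma')=\E[f(A)-\mu'(A)]=\Lambda-\E[(\Sigma^{1/2}\gamma_1)(A)]=\Lambda-G(S).
\]

For (b), note that $\E W(\mu',\Sigma')\le r$ and $\E\max\mu'\le V$. Applying~\eqref{eq:dil} to the posterior gives
\[
\E V(\mu',(1+\kappa)^2\Sigma')\le V+c(r+\eta).
\]
Given the policy's history, draw new independent vectors $\gamma_1\sim\N(0,P_S)$ and $\gamma_2\sim\N(0,I-P_S)$. Their sum is standard normal and independent of that history. The first maximizer $\tilde A$ of $\mu+\Sigma^{1/2}(\gamma_1+\gamma_2)$ is thus independent of $\mu'$, and $\E\mu'(\tilde A)=\E\mu(\tilde A)=V-\Lambda$. Evaluating the maximum at $\tilde A$ gives
\[
\E V(\mu',(1+\kappa)^2\Sigma')\ge\E\big[\mu'(\tilde A)+(1+\kappa)(\Sigma^{1/2}\gamma_2)(\tilde A)\big]=V-\Lambda+(1+\kappa)(\Lambda-\E G(S)).
\]
Hence $(1+\kappa)\E G(S)\ge\Lambda/(2L)-c(r+\eta)$, which proves (b).
\end{proof}

By~\eqref{eq:stab1}, we may enlarge $c_1$ so that the following also holds. Under the hypothesis of Lemma~\ref{lem:stab}, if $\Lambda\ge c_1L\eta$, then every batch with $G(S)\ge\Lambda/(8L)$ is admissible.

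\subsection{Proof of Theorem~\ref{th:bayes}}
We analyze the uncut run, followed by $T$ queries at $\hat x$ in the cumulative case. This can only increase the regret. Let $\tau$ be the round in which the loop is left, with $\tau=J$ if it is completed. A subscript $j$ refers to $(\mu_j,\Sigma_j)$. By Theorem~\ref{th:cal}, the preceding lemmas apply conditionally on $\Hh_j$, and the hypothesis of Lemma~\ref{lem:stab} holds on $E_j$. By Cauchy--Schwarz,
\[
\E[\one_{E_j^c}\max_x\Delta(x)]\le2\sqrt{2K}\,e^{-L/2},
\]
so the events $E_j^c$ contribute only to the $\eta$ terms below.

\emph{Progress.} On $E_j\cap\{\tau>j\}$, admissibility and~\eqref{eq:stab1} give
\begin{equation}\label{eq:progress}
G_j(S_j)\ge\Lambda_j/(50L)-c\eta .
\end{equation}
Put $a_j=\E[\Lambda_j\one\{\tau\ge j\}]$. Lemma~\ref{lem:batch}(a) and $\Lambda_j\le L$ imply $a_{j+1}\le(1-\frac1{50L})a_j+c\eta$. Hence
\begin{equation}\label{eq:end}
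a_J\le Le^{-L}+cL\eta\le cL\eta .
\end{equation}

\emph{Counting queries.} Each design entry receives at most $J\cdot256L^6(6L+1)\le cL^9$ calls. The length of a call is independent of $f$ and of the past, and has mean at most $cL^2$. The expected number of queries in the loop is therefore at most $cL^{11}JT\le cL^{13}T$. Their expected regret is at most
\begin{equation}\label{eq:count}
cL^{11}\,\E\sum_{j<\tau}\sum_{x\in S_j}\Delta(x).
\end{equation}

\emph{Simple regret.} Fix a $T$-query Gaussian-noise policy $\pi$ with expected simple regret $r(f)$ on $f$. Let $r_j=\E[r(f)\mid\Hh_j]$. This is a martingale, and it is the simple regret of $\pi$ when run from scratch on a draw from $\N(\mu_j,\Sigma_j)$.

On $E_j$, if $\Lambda_j\ge c_1L(r_j+\eta)$, then Lemma~\ref{lem:batch}(b) supplies an admissible batch. So $\tau=j<J$ and $E_j$ together imply $\Lambda_j<c_1L(r_j+\eta)$. By~\eqref{eq:stab2}, \eqref{eq:end} and optional stopping,
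\[
\E\Delta(\hat x)\le2\E\Lambda_\tau+\eta\le cL(\E r_\tau+\eta)=cL(\E r(f)+\eta).
\]
Taking the infimum over $\pi$ proves the claim.

\emph{Cumulative regret.} Now let $\pi$ have expected cumulative regret $B(f)$ on $f$, and put $B_j=\E[B(f)\mid\Hh_j]$. Its first query shows that $B_j\ge W_j$. Let $C_j$ be the least price $\hat p(S)$ of an admissible batch, or $\infty$ if there is none. We claim that on $E_j$,
\begin{equation}\label{eq:claim}
\min\{C_j,\ T\hat\Lambda_j\}\le cL^3(B_j+T\eta).
\end{equation}

If $\Lambda_j\le2c_1L(B_j/T+\eta)$, this follows from~\eqref{eq:stab1}. Otherwise let $n=\lfloor2c_1LB_j/\Lambda_j\rfloor+1\le T$. Run $\pi$ for $n$ steps on a draw from $\N(\mu_j,\Sigma_j)$, let $S$ be its queries, and recommend one of them uniformly at random. The expected gap is at most $B_j/n\le\Lambda_j/(2c_1L)$. Lemma~\ref{lem:batch}(b) gives $\E G_j(S)\ge\Lambda_j/(4L)$. Since $G_j(S)\le\Lambda_j$,
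\[
\Pr[G_j(S)\ge\Lambda_j/(8L)]\ge1/(8L).
\]
By~\eqref{eq:luck}, $n\Lambda_j\le2c_1LB_j+\Lambda_j\le cL(B_j+\eta)$. Applying~\eqref{eq:luck} to each query then gives
\[
\E p_j(S)\le cL(B_j+n\Lambda_j+n\eta)\le cL^2(B_j+T\eta).
\]
Some realization of $S$ is therefore admissible and has $p_j(S)\le cL^3(B_j+T\eta)$. With~\eqref{eq:stab2}, this proves~\eqref{eq:claim}.

On $E_j\cap\{\tau>j\}$, the minimum in~\eqref{eq:claim} is $C_j$, and
\[
\E\Big[\sum_{x\in S_j}\Delta(x)\,\Big|\,\Hh_j\Big]\le p_j(S_j)\le2C_j+cT\eta\le cL^3(B_j+T\eta).
\]
On $E_j\cap\{\tau=j<J\}$, the minimum is $T\hat\Lambda_j$. The final $T$ queries then have conditional expected regret at most $2T\Lambda_j\le cL^3(B_j+T\eta)$. On $\{\tau=J\}$, they contribute at most $cTL\eta$ by~\eqref{eq:end}. Summing over the $J$ rounds and using~\eqref{eq:count} and $\E B_j=\E B(f)$, we obtain $\E R_T\le cL^{16}(\E B(f)+T\eta)$. Take the infimum over $\pi$.\qed

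\subsection{Proof of Theorem~\ref{th:convex}}
\emph{Step 1: A finite oracle.} Round the output of each call to the nearest point of $\eta\mathbb Z\cap[-2^{3L+3},2^{3L+3}]$. Call an oracle with values in this finite set \emph{regular for $f$} if, given the past, its answer at $x$ has mean within $2\eta$ of $f(x)$ and second moment at most $5$. By Lemma~\ref{lem:call}, rounding $f(x)+\bar\xi$ gives a regular oracle. It differs from the actual one with probability at most $e^{-2L}$ per call. We make at most $cL^3T$ calls and gaps are at most $2$, so it suffices to analyze regular oracles.

\emph{Step 2: A design from a Gaussian policy.} Suppose that a Gaussian-noise policy $\pi$ makes $n\le T$ queries and has expected simple regret at most $r$ throughout $\F$. For $h\in\F$, define a distribution $q_h$ on $\X$ by simulating $\pi$ on $h$. With probability $1/2$ take a uniformly random query, and otherwise take the recommendation. For $g\in\F$ we claim that
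\begin{equation}\label{eq:local}
\E_{q_h}(g-h)^2\le\frac1{32n}\quad\Longrightarrow\quad\max g\le\max h+\rho,\qquad\rho=4r+n^{-1/2}.
\end{equation}
Under the hypothesis, the Kullback--Leibler divergence of the run on $h$ from the run on $g$ is at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. So the recommendation on $h$ is $4r$-optimal for $g$ with probability at least $3/4-1/8$. By Markov's inequality, it satisfies $|g-h|\le n^{-1/2}$ with probability at least $15/16$. Some input has both properties, which proves~\eqref{eq:local}.

\emph{Step 3: One phase.} Let $b\in\X$, $v\in\mathbb R$ and $D\ge64\rho$. Consider the convex class
\[
\F'=\{f\in\F:\ f(b)\ge v-D,\ \max f\le v+D\}.
\]
We show that some policy with $m=\lceil cn\log K\rceil$ calls has expected loss at most $D/8$, for every $f\in\F'$ and every regular oracle. The loss is $\Delta(\hat x)$. In the cumulative case, where $\pi$ recommends a uniformly random query, we add to it the average gap of the $m$ calls.

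There are finitely many deterministic policies, and the loss is bounded. By the minimax theorem, it suffices to treat each finitely supported prior on pairs of an objective and a regular oracle. Let $A$ be the first maximizer of $f$. Before call $t$, let $w_a$ be the posterior probability of $A=a$. Let $h$ be the posterior mean of $f$, and $g_a$ its posterior mean given $A=a$. Convexity gives $h,g_a\in\F'$. Call an input drawn from $q_h$, and let $I_t$ be the posterior mutual information between $A$ and the input--answer pair.

For two laws $\mathsf P,\mathsf P'$ with second moments at most $5$, Cauchy--Schwarz gives
\[
\Big(\sum_yy\,(\mathsf P(y)-\mathsf P'(y))\Big)^2\le20\sum_y\big(\sqrt{\mathsf P(y)}-\sqrt{\mathsf P'(y)}\big)^2\le20\,\mathrm{KL}(\mathsf P\|\mathsf P').
\]
Apply this to the law of the answer with and without conditioning on $A=a$. It yields
\[
\sum_aw_a\E_{q_h}(g_a-h)^2\le40I_t+32\eta^2 .
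\]
The posterior expected gap of a maximizer of $h$ is $W_t=\sum_aw_a(g_a(a)-\max h)$. Each bracket is at most $2D$, by the definition of $\F'$. By~\eqref{eq:local} and Markov's inequality,
\[
W_t\le\rho+64Dn(40I_t+32\eta^2).
\]
The chain rule gives $\sum_t\E I_t\le\log K$. For a suitable constant in $m$, we obtain $m^{-1}\sum_t\E W_t\le3D/64$. Recommend a maximizer of $h$ at a uniformly random time. In the cumulative case, call $t$ has posterior expected gap at most $W_t+r$, and $r\le D/256$. The expected loss is at most $D/8$ in both cases.

\emph{Step 4: Halving.} Start with $D=1$, $v=0$ and any $b$, so that $f\in\F'$. In each phase, run the policy of Step~3 a total of $2L$ times. Except with probability $4^{-L}$, one recommendation has gap at most $D/4$.

Estimate the value of each recommendation by the median of $6L+1$ averages of $\lceil c/D^2\rceil$ calls. We will have $D\ge T^{-1/2}$, so the bias $2\eta$ is at most $D/8$. As in the proof of Theorem~\ref{th:cal}, each estimate is within $D/4$ except with probability $e^{-2L}$. Let $b$ be the recommendation with the largest estimate $v$. Then $f(b)\ge v-D/2$ and $\max f\le v+D/2$, so we may halve $D$.

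Continue while $D\ge D_{\min}$, specified below, and return $b$. If $\F'$ ever becomes empty, return $b$ at once. There are at most $L$ phases. Outside an event of probability at most $\eta$, they all succeed and $\Delta(b)\le2D_{\min}$.

For simple regret, take $n=T$, $r=r_T^{\rm G}(\F)+T^{-1/2}$ and $D_{\min}=64\rho$. Each phase uses at most $cL^2T$ calls. In total this is at most $cL^5T$ queries on average, and $\E\Delta(b)\le2D_{\min}+c\eta$.

For cumulative regret, put $B=R_T^{\rm G}(\F)+\sqrt T$ and $D_{\min}=320B/T$. Take a Gaussian-noise policy with worst-case regret at most $B$. Let $\pi$ run it for $n=\lceil320B/D\rceil\le T$ steps and recommend a uniformly random query. We may take $r=B/n$, and then $\rho\le5B/n\le D/64$. In a phase that starts with $f\in\F'$, the gaps of all calls have expected sum at most $cL(mD+L/D)\le cL^2B$. Multiplying by the number of phases and by the mean length of a call gives $cL^5B$. Querying the final $b$ for the remaining time adds at most $2TD_{\min}=640B$, and failures add at most $cT\eta$.\qed

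\subsection{A Polynomial-Time Version for Cumulative Regret}\label{app:greedy}
Build $S_j$ by repeatedly adding the input with the largest increase of $\hat G$ per unit price. Stop adding when $\hat G\ge\hat\Lambda/(32L)$. Leave the loop of Algorithm~\ref{alg} as soon as the price exceeds $T\hat\Lambda$. Since $\hat p(x)\ge\hat\Lambda$, an executed batch has at most $T$ entries.

Let $S$ be the current list and $H=I-P_S$. Adding $x$ increases $\hat G$ by
\[
\frac{\phi_x^\top H\hat MH\phi_x}{1+\phi_x^\top H\phi_x}\ge\frac{\phi_x^\top H\hat MH\phi_x}{1+\sigma^{-2}} .
\]
Suppose that $C_j<\infty$, and let $S^*$ be a cheapest admissible batch. Adding all of $S^*$ would increase $\hat G$ by at least $\hat\Lambda/(32L)$. It would increase it by at most $\sum_{x\in S^*}\phi_x^\top H\hat MH\phi_x$, because $H-(H^{-1}+U)^{-1}\preceq HUH$ for $U\succeq0$. Each greedy step therefore gains at least $\hat\Lambda/(32L(1+\sigma^{-2})C_j)$ per unit price. The total gain is at most $\hat\Lambda$, so the total price is at most $32L(1+\sigma^{-2})C_j$.

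Inequality~\eqref{eq:progress} still holds with the smaller threshold. Inequality~\eqref{eq:claim} holds for the greedy price with the extra factor $32L(1+\sigma^{-2})$. The rest of the proof is unchanged.

Finally, replace $\hat M$ by the positive semidefinite part of a Monte Carlo estimate of~\eqref{eq:M}, and include the samples in $\Hh_j$. Polynomially many samples in $K$, $T$ and $1/\delta$ give nuclear-norm error at most $\eta$, except with probability $e^{-L}$. This error is absorbed in the $c\eta$ terms. The remaining operations are linear algebra and the linear system of inequalities~\eqref{eq:lp}.

\end{document}
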